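# ON THE SPECTRAL GAP OF DRIFT ACCELERATED DIFFUSIONS WITH SMALL ASYMPTOTIC VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the worst-case asymptotic variance $V$ and the spectral gap $\rho$ of a Langevin diffusion perturbed by an equilibrium preserving $\mathcal C^1$ drift. The state space has dimension $d\ge2$ and is a closed oriented manifold or, under standard growth conditions, $\mathbb R^d$. When the amplitude of a fixed drift grows, we prove that $V\to0$ is equivalent to $\rho\to\infty$ on $\mathbb R^d$, for drifts with zero flux, and, if $d\le3$, for drifts without a global cross-section. In these cases every ergodic drift is relaxation enhancing. On a two-sphere with smooth positive equilibrium density $p$, the infimum of the gap over all drifts with $V\le v$ is asymptotic to $2\pi(\min p)\log(1/v)$ as $v\to0$. On each of the other state spaces this infimum stays bounded.

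## INTRODUCTION

Two quantities are commonly used to judge a Markov chain Monte Carlo sampler. The worst-case asymptotic variance $V$ measures the error of time averages, and the spectral gap $\rho$ measures how fast the law approaches equilibrium. For a reversible diffusion $V=2/\rho$. This identity is lost when the diffusion is accelerated by an equilibrium preserving drift $cb$. Constantin, Kiselev, Ryzhik and Zlatoš (2008) showed that relaxation becomes arbitrarily fast as $c\to\infty$ exactly when $b\cdot\nabla$ has no nonconstant eigenfunction of finite energy (see [4]). Franke, Hwang, Ouled Said and Pai (2021) showed that only the eigenvalue zero matters for $V\to0$, and concluded that vanishing variance is the more general phenomenon (see [6]). We ask when small variance nevertheless forces a large gap.

The answer depends on topology. For a fixed drift with growing amplitude, the two phenomena coincide on $\mathbb R^d$, under the growth conditions of [6]. On a closed manifold they can differ only if the drift has nonzero flux, and in dimension at most three only if it has a global cross-section (Theorem 2.4). Outside these exceptions, the weak mixing used in [4] as a sufficient condition can be replaced by ergodicity.

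We then look for a comparison which is uniform over all drifts. On the two-sphere, with any smooth metric and any smooth positive equilibrium density $p$, we prove
$$\inf\{\rho(b):V(b)\le v\}\sim2\pi(\min p)\log\frac1v\qquad\text{as }v\to0$$
(Theorem 2.9). The right side is the energy of two vortices with cores of radius $\sqrt v$. Among closed oriented manifolds and Euclidean spaces of dimension at least two, the two-sphere is the only one with a uniform comparison. All the others carry sequences of drifts with $V\to0$ and bounded gap (Theorem 2.13).

## 1. MATHEMATICAL SETTING

Let $M$ be a closed connected oriented smooth Riemannian manifold of dimension $d$, or $M=\mathbb R^d$, where $d\ge2$. Let $U$ be a smooth function such that $\nu=e^{-U}\mathrm{vol}$ is a probability measure, and put $\operatorname{div}_\nu X=e^U\operatorname{div}(e^{-U}X)$. A *drift* is a $\mathcal C^1$ vector field $b$ with $\operatorname{div}_\nu b=0$. On $\mathbb R^d$ we always impose the conditions of [6] and [9]:

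- **(A1)** For each $\varepsilon>0$ the function $|b\cdot\nabla U|+|D^2U|-\varepsilon|\nabla U|^2$ is bounded above.
- **(A2)** The ratio $|b|/(1+|\nabla U|)$ is bounded.
- **(A3)** $|\nabla U|$ tends to infinity at infinity.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of the complex space $\mathcal L^2(\nu)$, and $\mathcal H$ for its mean zero subspace. Let $\mathcal W=\{f\in\mathcal L^2(\nu):\nabla f\in\mathcal L^2(\nu)\}$. The space $\mathcal H^1=\mathcal W\cap\mathcal H$ carries the norm $\|\nabla f\|$, and its dual $\mathcal H^{-1}$ has the norm $\|\cdot\|_{-1}$. The accelerated diffusion has the generator
$$L_b=L+b\cdot\nabla,\qquad L=\Delta-\nabla U\cdot\nabla .$$

The following facts are standard on closed manifolds. For $\mathbb R^d$ see [9, Section 3.3]. The embedding $\mathcal H^1\subset\mathcal H$ is compact, and $L$ has a spectral gap $\lambda_1>0$. The operator $b\cdot\nabla:\mathcal H^1\to\mathcal H^{-1}$ is bounded and antisymmetric, and $\int b\cdot\nabla f\,d\nu=0$ for $f\in\mathcal W$. The domain of $L_b$ is the second order Sobolev space, its adjoint is $L_{-b}$, and its Markov semigroup $T^b_t$ preserves $\nu$. All spectra, inverses and operator norms below refer to $\mathcal H$.

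For real $f\in\mathcal H$ and $g=-L_b^{-1}f$, the asymptotic variance is $\sigma_b^2(f)=2\langle f,g\rangle=2\|\nabla g\|^2$. We study
$$V(b)=\sup_{\|f\|\le1}\sigma_b^2(f),\qquad\rho(b)=-\sup\{\operatorname{Re}z:z\in\operatorname{spec}L_b\}.$$
Taking adjoints and using the Poincaré inequality gives
$$V(-b)=V(b),\qquad\|L_b^{-1}\|^2\le V(b)/(2\lambda_1).\tag{1}$$
We also use
$$\Psi(b)=\inf\{\|(L_b-i\mu)u\|:\ \mu\in\mathbb R,\ u\in\mathcal H\cap\operatorname{dom}L_b,\ \|u\|=1\}.$$
The theorem of Wei (2021) on $m$-accretive operators (see [18]) states that
$$\|T_t^b\|\le e^{\pi/2-t\Psi(b)}\quad\text{for }t\ge0,\qquad\text{and hence}\quad\rho(b)\ge\Psi(b).\tag{2}$$

The drift $b$ is *relaxation enhancing* if $\|T_t^{cb}\|\to0$ as $c\to\infty$ for every $t>0$. For $\mu\in\mathbb R$ put
$$\mathcal N_\mu=\{u\in\mathcal H^1:b\cdot\nabla u=i\mu u\}.$$
The criterion of [4] for relaxation enhancement is that all $\mathcal N_\mu$ are trivial. Franke, Hwang, Pai and Sheu (2010) expressed the limit of $\rho(cb)$ through the same spaces (see [7]). The criterion of [6] for $V(cb)\to0$ is $\mathcal N_0=\{0\}$. Sznitman and Widmayer (2026) recently showed that this last condition also governs the relaxation time of averages (see [15]). They use the singular value gap of Chatterjee (2025) and of Eberle and Lörler (2026) (see [3] and [5]).

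**Remark 1 :** The two criteria do differ for an irrational translation of the flat torus (see [15, Example 1]). It is noted in [6, Remark 2] that the modulus of an eigenfunction is annihilated by $b\cdot\nabla$, but that this does not make the criteria equivalent. The eigenfunctions left over have constant modulus, and we will study their phase.

We need two notions from Schwartzman (1957) (see [14]). A drift on a closed manifold has *zero flux* if $\int\omega(b)\,d\nu=0$ for every smooth closed one-form $\omega$. This is automatic when $H^1(M;\mathbb R)=0$, and on a flat torus it means $\int b\,d\nu=0$. The drift has a *global cross-section* if there is a smooth map $\Theta:M\to\mathbb R/\mathbb Z$ with $d\Theta(b)>0$ everywhere. In that case $M$ fibres over the circle, and $b$ has no zero and no null-homologous closed orbit.

## 2. MAIN RESULTS

### 2.1. The case of a fixed drift with growing amplitude

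The first proposition is essentially known (see [4], [6], [7], [9] and [18]). We include a proof which covers all our state spaces.

**Proposition 2.1.** *For every drift $b$ the following statements hold as $c\to\infty$.*

- *(a) $V(cb)\to2\sup\{\|f\|^2:f\in\mathcal N_0,\ \|\nabla f\|\le1\}$.*
- *(b) $\limsup\rho(cb)\le\|\nabla u\|^2/\|u\|^2$ for every $\mu$ and every nonzero $u\in\mathcal N_\mu$.*
- *(c) If all $\mathcal N_\mu$ are trivial, then $\Psi(cb)\to\infty$.*

*Proof.* For $f\in\mathcal H$ define $K_\mu f\in\mathcal N_\mu$ by $\langle\nabla\psi,\nabla K_\mu f\rangle=\langle\psi,f\rangle$ for all $\psi\in\mathcal N_\mu$. The operator $K_\mu$ is compact, self-adjoint and nonnegative. Its norm is the supremum of $\|u\|^2$ over $u\in\mathcal N_\mu$ with $\|\nabla u\|\le1$.

Let $c_n\to\infty$, let $f_n\to f$ weakly in $\mathcal H$, and put $g_n=(ic_n\mu-L_{c_nb})^{-1}f_n$. Since $\|\nabla g_n\|^2=\operatorname{Re}\langle g_n,f_n\rangle$, the sequence $g_n$ is bounded in $\mathcal H^1$. Dividing its equation by $c_n$ shows that every weak limit point lies in $\mathcal N_\mu$. Antisymmetry gives $\langle\nabla\psi,\nabla g_n\rangle=\langle\psi,f_n\rangle$ for $\psi\in\mathcal N_\mu$. Hence $g_n\to K_\mu f$ strongly in $\mathcal H$, and so
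$$(ic\mu-L_{cb})^{-1}\to K_\mu\quad\text{in operator norm.}$$
The case $\mu=0$ gives (a). If $K_\mu\ne0$, its isolated eigenvalue $\|K_\mu\|$ is a limit of eigenvalues of these resolvents. This gives (b).

For (c), suppose that $\|u_n\|=1$ and that $\|(L_{c_nb}-i\mu_n)u_n\|$ is bounded. Then $u_n$ is bounded in $\mathcal H^1$, so a subsequence converges weakly in $\mathcal H^1$ and strongly in $\mathcal H$ to some $u\ne0$. Moreover $(b\cdot\nabla-i\mu_n/c_n)u_n\to0$ in $\mathcal H^{-1}$. Thus $\mu_n/c_n$ is bounded along the subsequence, and $u\in\mathcal N_\mu$ for a limit point $\mu$. $\square$

For continuous eigenfunctions, the relation between eigenvalue and flux in the next lemma goes back to [14]. Finite energy can replace continuity because Sobolev maps into the circle have local phases, as observed by Bethuel and Zheng (1988) (see [2]).

**Lemma 2.2.** *Suppose that $\mathcal N_0=\{0\}$ and that $\mathcal N_\mu\ne\{0\}$ for some $\mu\neq0$. Then $M$ is closed, and there are a smooth closed real one-form $\omega$ and a real $w\in\mathcal W$ with*
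$$\omega(b)+b\cdot\nabla w=\mu.\tag{3}$$
*In particular $\int\omega(b)\,d\nu=\mu$, so $b$ does not have zero flux.*

*Proof.* Let $0\neq u\in\mathcal N_\mu$. Then $|u|\in\mathcal W$ and $b\cdot\nabla|u|=0$. So $|u|$ is constant, and we may assume $|u|=1$. The real one-form $\xi=\operatorname{Im}(\bar u\,du)$ is square integrable and satisfies $du=iu\xi$ and $\xi(b)=\mu$. Approximating $u$ locally by smooth functions, we obtain in the sense of distributions
$$d\xi=\operatorname{Im}(d\bar u\wedge du)=\operatorname{Im}(\xi\wedge\xi)=0.$$

If $M=\mathbb R^d$, then $\xi=d\theta$ for a real $\theta\in H^1_{\rm loc}$. The function $\arctan\theta$ belongs to $\mathcal W$, and therefore
$$0=\int b\cdot\nabla\arctan\theta\,d\nu=\mu\int\frac{d\nu}{1+\theta^2},$$
which is impossible. So $M$ is closed, and the Hodge decomposition $\xi=\omega+dw$ gives (3). $\square$

Equation (3) holds only almost everywhere. In low dimension it still constrains every orbit.

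**Proposition 2.3.** *Let $M$ be closed and $d\le3$. If (3) holds with $\mu\ne0$, then $b$ has a global cross-section.*

*Proof.* We may assume $\mu>0$. Let $\phi_t$ be the flow of $b$, and put $g=\mu-\omega(b)$ and $S_t=\int_0^tg\circ\phi_s\,ds$. These functions are $\mathcal C^1$. Since $\phi_t$ preserves $\nu$, smooth approximation of $w$ gives
$$S_t=w\circ\phi_t-w\quad\text{almost everywhere.}\tag{4}$$
Let $K=\{|b|\ge\delta\}$. We choose $\delta>0$ so small that $g\ge\mu/2$ outside $K$, and that $K=M$ if $b$ has no zero. We claim that
$$|S_t(x)|\le C\sqrt{1+t}\qquad\text{whenever }t\ge0\text{ and }x,\phi_t(x)\in K.\tag{5}$$

Cover $K'=\{|b|\ge\delta/2\}$ by finitely many flow boxes. In each box, $w$ differs by a bounded function from its average along the flow direction. That average is an $H^1$ function on a disc of dimension at most two. Trudinger's inequality (see [17]) therefore gives $\int_{K'}e^{aw^2}d\nu<\infty$ for some $a>0$.

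Choose $A>0$ such that $\phi_s$ is $e^{As}$-Lipschitz for all $s\ge0$. Let $B$ be the ball with centre $x$ and radius $re^{-At}$. For a small $r>0$ independent of $x$ and $t$, both $B$ and $\phi_t(B)$ lie in $K'$, and $|S_t-S_t(x)|\le1$ on $B$. Both sets have measure at least $C^{-1}e^{-dAt}$. By Jensen's inequality, the mean of $|w|$ over either set is at most $C\sqrt{1+t}$. Averaging (4) over $B$ proves (5).

Suppose that $b$ has a zero. By (4) we have $\|S_t\|\le2\|w\|$ for all $t\in\mathbb R$. Since $g\ge\mu/2$ outside $K$, almost every orbit must meet $K$ both in the future and in the past. Orbits of this kind passing close to the zero contain arbitrarily long segments outside $K$ with endpoints in $K$. On such a segment $S_t\ge\mu t/2$, which contradicts (5). Hence $K=M$.

The $\mathcal C^1$ function $\psi=t^{-1}\int_0^tS_s\,ds$ satisfies $b\cdot\nabla\psi=S_t/t-g$. For large $t$, estimate (5) now gives
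$$(\omega-d\psi)(b)=\mu-S_t/t>0\quad\text{everywhere.}$$
As in Tischler (1970) (see [16]), we approximate $\omega-d\psi$ uniformly by a smooth closed form with rational periods. A positive integer multiple of that form is the required $d\Theta$. $\square$

These results combine to give the first main theorem.

**Theorem 2.4.** *Let $b$ be a drift, and assume one of the following:*

- *$M=\mathbb R^d$, with (A1)–(A3);*
- *$M$ is closed and $b$ has zero flux;*
- *$M$ is closed, $d\le3$, and $b$ has no global cross-section.*

*Then the following statements are equivalent:*

- *i) $V(cb)\to0$ as $c\to\infty$;*
- *ii) $\rho(cb)\to\infty$ as $c\to\infty$;*
- *iii) $b$ is relaxation enhancing.*

*Proof.* Assume (i). Proposition 2.1(a) gives $\mathcal N_0=\{0\}$. By Lemma 2.2 and Proposition 2.3, all $\mathcal N_\mu$ are trivial. Proposition 2.1(c) and (2) then give (iii). Statement (iii) implies (ii), because $e^{-t\rho(cb)}\le\|T_t^{cb}\|$. Finally, (ii) implies $\mathcal N_0=\{0\}$ by Proposition 2.1(b), and hence (i). $\square$

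**Corollary 2.5.** *Under any of the assumptions of Theorem 2.4, a drift whose flow is ergodic for $\nu$ is relaxation enhancing. This applies to every ergodic drift on a closed manifold with $H^1(M;\mathbb R)=0$, and to every ergodic drift with a zero on a closed three-manifold.*

*Proof.* Elements of $\mathcal N_0$ are invariant under the flow, so $\mathcal N_0=\{0\}$ and (i) holds. $\square$

### 2.2. The case of arbitrary drifts on the two-sphere

In this section $M$ is diffeomorphic to $S^2$, and
$$\kappa=2\pi\min_Me^{-U}.$$
A fixed drift on $M$ never satisfies $V(cb)\to0$, since it has a stream function. Small variance is obtained by varying the field, so our estimates must not involve any norm of $b$. We will use the Sobolev inequality
$$\|w\|\le C\|\nabla w\|_{\mathcal L^1}\le C\,\nu(w\ne0)^{1/2}\|\nabla w\|\qquad\text{if }\nu(w\ne0)\le\tfrac12.\tag{6}$$

Fix $\eta\in(0,1/4)$. Let $b$ be a drift, and write $V=V(b)$ and $\ell=\log(1/V)$. In the next two lemmas we consider a smooth $u\in\mathcal H$ and a number $\mu\ge0$ such that
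$$\|u\|=1,\qquad F=(L_b-i\mu)u,\qquad\|F\|\le\kappa\ell.\tag{7}$$
The constants $C$, and the meaning of "$V$ small", depend only on $M$, $U$ and $\eta$. Pairing $F$ with $u$, and using (1), we get for small $V$
$$\|\nabla u\|^2\le\|F\|\le\kappa\ell,\qquad\mu\ge C^{-1}V^{-1/2}.\tag{8}$$

**Lemma 2.6.** *If (7) holds and $V$ is small, then $\nu(|u|\le1-\eta)\le V^{1-\eta}$.*

*Proof.* Let $g=(1+|u|^2)^{-1}$. The function $\zeta\mapsto(1+|\zeta|^2)^{-1}$ is rotation invariant and has bounded first and second derivatives. The term $i\mu u$ therefore drops out of the chain rule, and
$$\|L_bg\|_{\mathcal L^1}\le C(\|F\|+\|\nabla u\|^2)\le C\ell.$$
Put $f=g-\int g\,d\nu$ and $k=-L_{-b}^{-1}f$. Then $|f|\le1$ and
$$\|\nabla k\|^2\le V\|f\|^2,\qquad\|f\|^2=-\langle k,L_bg\rangle\le C\ell\,\|k\|_\infty.\tag{9}$$

We bound $\|k\|_\infty$ by Stampacchia's truncation method. Bounds of this type are known to be independent of the drift (see [1]). Let $a(t)=\nu(k>t)$ and $I(t)=\int(k-t)_+\,d\nu$. When the equation for $k$ is tested with $(k-t)_+$, the drift term vanishes, and we get $\|\nabla(k-t)_+\|^2\le I(t)$. If $a(t)\le1/2$, then (6) gives
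$$I\le a^{1/2}\|(k-t)_+\|\le Ca\sqrt I.$$
Since $I'=-a$, the function $\sqrt I$ decreases at rate at least $1/(2C)$ from then on, until it vanishes. Hence $\sup k\le t+Ca(t)$. The same argument applies to $-k$.

Take $t=V^{-\eta/4}\|\nabla k\|$. The embedding $\mathcal H^1\subset\mathcal L^{8/\eta}$ gives $\nu(|k|>t)\le CV^2$. Consequently $\|k\|_\infty\le V^{1/2-\eta/4}\|f\|+CV^2$, and (9) yields
$$\|f\|^2\le C\ell^2V^{1-\eta/2}.$$

Since $\|u\|=1$ and $\int|u|^4d\nu\le C\ell^2$, the Paley–Zygmund inequality gives $\nu(|u|\ge1-\eta/2)\ge C^{-1}\ell^{-2}$. The values of $g$ on this set and on $\{|u|\le1-\eta\}$ differ by at least $C^{-1}$. The identity $2\|f\|^2=\iint(g(x)-g(y))^2\,d\nu\,d\nu$ now gives $\nu(|u|\le1-\eta)\le C\ell^4V^{1-\eta/2}$. This is at most $V^{1-\eta}$ for small $V$. $\square$

The next lemma is the key step. It gives the same lower bound as two vortices would, even when $u$ has degree zero around every disc.

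**Lemma 2.7.** *Assume (7) with $V$ small. Let $\mathcal D$ be a finite family of disjoint closed geodesic discs whose radii add up to at most $V^\eta$, and suppose that $|u|\ge1/2$ outside these discs. Let $\operatorname{var}(D)$ be the total variation of $\arg u$ along $\partial D$. Then*
$$\sum_{D\in\mathcal D}\operatorname{var}(D)^2\ge8\pi^2.$$

*Proof.* Suppose not. The degrees of $u$ on the circles $\partial D$ add up to zero, and their squares add up to less than two. So they all vanish. Let $\Omega$ be the complement of the open discs. Since $M$ is a sphere, we can write $u=|u|e^{i\theta}$ on $\Omega$ with a smooth real function $\theta$. Moreover
$$\operatorname{osc}_{\partial D}\theta\le\tfrac12\operatorname{var}(D)<\sqrt2\,\pi.\tag{10}$$
Extend $\theta$ into each disc linearly along the radii, using its boundary mean as the value at the centre. A disc of radius $r$ contributes at most $Cr$ to $\|\nabla\theta\|_{\mathcal L^1}$. By (8), it follows that $\|\nabla\theta\|_{\mathcal L^1}\le C\sqrt\ell$.

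Let $X_t$ be the stationary diffusion with generator $L_b$, and let $\tau=V^{1/4}$. The $\mathcal L^1$ Poincaré inequality gives
$$\mathbb E|\theta(X_\tau)-\theta(X_0)|\le C\sqrt\ell.\tag{11}$$
For $Z_t=e^{-i\mu t}u(X_t)$, Itô's formula and Doob's inequality give
$$\mathbb E\sup_{t\le\tau}|Z_t-Z_0|^2\le2\tau^2\|F\|^2+16\tau\|\nabla u\|^2,$$
which tends to zero with $V$. Also $\nu(M\setminus\Omega)\le CV^{2\eta}$. Thus, with probability at least $1/2$, all of the following hold:

- $X_0$ and $X_\tau$ lie in $\Omega$;
- the time spent outside $\Omega$ during $[0,\tau]$ is at most $\tau/8$;
- $|Z_t-Z_0|\le1/20$ for all $t\le\tau$.

Consider such a path. Since $|Z_0|\ge1/2$, the curve $u(X_t)$ has a continuous argument $\alpha(t)$ with $\alpha(0)=\theta(X_0)$, and $|\alpha(t)-\alpha(0)-\mu t|\le1/8$. The continuous function
$$n(t)=\frac{\alpha(t)-\theta(X_t)}{2\pi}$$
takes integer values on the compact set $\{t\le\tau:X_t\in\Omega\}$. Its restriction to this set therefore changes only across finitely many excursions into the discs.

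For an excursion interval $(s,t)$, the points $X_s$ and $X_t$ lie on the same circle. By (10),
$$2\pi(n(t)-n(s))\le\mu(t-s)+\tfrac14+\sqrt2\,\pi<\mu(t-s)+\tfrac{3\pi}2 .$$
Since $n(t)-n(s)$ is an integer, this implies $2\pi(n(t)-n(s))\le4\mu(t-s)$. Summing over the excursions gives $2\pi n(\tau)\le\mu\tau/2$. Using (8), we conclude that
$$\theta(X_\tau)-\theta(X_0)\ge\frac{\mu\tau}2-\frac18\ge C^{-1}V^{-1/4}$$
with probability at least $1/2$. This contradicts (11) for small $V$. $\square$

We next construct drifts whose gap is nearly as small as possible. Franke and Yaakoubi (2016) constructed drifts on $S^2$ with arbitrarily large gap (see [8]). Here we make the streamlines oscillate while keeping the energy of one eigenfunction almost unchanged.

**Proposition 2.8.** *For every $\delta>0$ and all sufficiently small $v>0$, there is a smooth drift $b$ with $V(b)\le v$ and $\rho(b)\le(\kappa+\delta)\log(1/v)$.*

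*Proof.* Fix $\gamma\in(0,1/2)$ and two distinct points $x_0,x_1$ at which $2\pi e^{-U}\le\kappa+\gamma$. By Moser's theorem (see [12]), some diffeomorphism carries $(M,\nu)$ to the round sphere with normalized area. After composing with an area preserving diffeomorphism, we may assume that it sends $x_0,x_1$ to the poles and has conformal differential at these two points.

Longitude and normalized height give coordinates $(\theta,z)\in(\mathbb R/2\pi\mathbb Z)\times(0,1)$ with $d\nu=d\theta\,dz/2\pi$. At a small distance $r$ from $x_0$ or $x_1$ we have $|\nabla\theta|=(1+o(1))/r$, and $z(1-z)$ is comparable to $r^2$. For $A=\{\varepsilon<z<1-\varepsilon\}$ it follows that
$$\int_A|\nabla\theta|^2d\nu\le(\kappa+\gamma+o(1))\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0.\tag{12}$$

Fix a small $\varepsilon$. Let $a$ be a smooth function which is positive on $(\varepsilon,1-\varepsilon)$, vanishes elsewhere, and satisfies $|a'|\le\gamma$. For $N\in\mathbb N$ define $\theta_N$ and $z_N$ by
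$$\theta=\theta_N+N^{-1}a'(z)\sin N\theta_N,\qquad z_N=z+a(z)\cos N\theta_N.$$
The maps $(\theta_N,z)\mapsto(\theta,z)$ and $(\theta_N,z)\mapsto(\theta_N,z_N)$ are diffeomorphisms of the cylinder. They equal the identity outside $A$ and have the same Jacobian $1+a'(z)\cos N\theta_N$. Hence $d\nu=d\theta_N\,dz_N/2\pi$. The coordinate field $b_N=\partial/\partial\theta_N$ of the system $(\theta_N,z_N)$ is thus a smooth drift on $M$.

The function $u_N=\min\{1,z/\varepsilon,(1-z)/\varepsilon\}\,e^{i\theta_N}$ satisfies $b_N\cdot\nabla u_N=iu_N$ and $\|u_N\|^2\ge1-2\varepsilon$. Differentiating the definition of $\theta_N$ gives
$$\limsup_{N\to\infty}\|\nabla u_N\|^2\le(1-\gamma)^{-2}\int_A|\nabla\theta|^2d\nu+C,\tag{13}$$
with $C$ independent of $\varepsilon$.

Now let $f_N\in\mathcal H^1$ satisfy $b_N\cdot\nabla f_N=0$ and $\|\nabla f_N\|\le1$. Then $f_N=G_N(z_N)$ for some function $G_N$. Let $f$ be the $\mathcal L^2$ limit of a subsequence. The maps $(\theta_N,z)\mapsto(\theta,z)$ tend uniformly to the identity and have Jacobians in $[1/2,3/2]$. So $G_N(z+a(z)\cos Ns)\to f(s,z)$ in $\mathcal L^2(ds\,dz)$. These functions have period $2\pi/N$ in $s$, so $f$ depends only on $z$. Substituting $y=z+a(z)\cos Ns$ gives
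$$\iint_{|y-z|<a(z)}|G_N(y)-f(z)|^2\,dy\,dz\to0.$$
The domain of integration contains a square around each point $(z,z)$ with $\varepsilon<z<1-\varepsilon$. Hence $f$ is constant on $A$. Applying (6) to $f$ minus this constant, and using that $f$ has mean zero, we get $\|f\|^2\le C\varepsilon$.

By Proposition 2.1(a), if first $N$ and then $c$ are large, we have $V(cb_N)\le C_1\varepsilon$ with $C_1$ independent of $\varepsilon$. Proposition 2.1(b), together with (12) and (13), bounds $\rho(cb_N)$. It remains to take $\gamma$ small and $\varepsilon=v/C_1$. $\square$

We can now prove the second main theorem.

**Theorem 2.9.** *Let $M$ be diffeomorphic to $S^2$. For every $\delta>0$ there is $v_0=v_0(M,U,\delta)>0$ such that every drift with $V(b)\le v_0$ satisfies*
$$\rho(b)\ge(\kappa-\delta)\log\frac1{V(b)},\qquad\|T_t^b\|\le e^{\pi/2}\,V(b)^{(\kappa-\delta)t}\quad\text{for all }t\ge0.$$
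*The constant $\kappa=2\pi\min e^{-U}$ is sharp:*
$$\lim_{v\to0}\frac{\inf\{\rho(b):V(b)\le v\}}{\log(1/v)}=\kappa.$$

*Proof.* By (2) and Proposition 2.8, it suffices to show that $\Psi(b)\ge(\kappa-\delta)\ell$ for small $V$. We may assume $\Psi(b)<\kappa\ell$. By density and complex conjugation, $\Psi(b)$ is then the infimum of $\|F\|$ over the pairs $(u,\mu)$ in (7). In view of (8), we need a lower bound for $\|\nabla u\|^2$.

Lemma 2.6 and the coarea formula provide a regular value $s\in(1-2\eta,1-\eta)$ of $|u|$ whose level set has length at most $C(\ell V^{1-\eta})^{1/2}$. This is less than $r_0=V^{1/2-\eta}$. Cover each component of the level set by a disc whose radius is its length, and add one disc so that the radii sum to $r_0$.

Two intersecting discs lie in a disc whose radius is the sum of their radii. By repeated merging we make the discs disjoint without changing the total radius. Their complement is connected, misses the level set and has measure close to one. By Lemma 2.6, we have $|u|>s$ there.

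We now use the growing discs of Jerrard (1999) and Sandier (1998) (see [10] and [13]). Multiply all radii by a common increasing factor, keeping the centres fixed, and merge discs whenever they meet. This gives families $\mathcal D(r)$ of disjoint discs with total radius $r$, for $r_0\le r\le r_1=V^\eta$. There are finitely many mergers, and the annuli swept out are disjoint. Writing $r_D$ for the radius of $D$, we obtain
$$\int_M|\nabla u|^2\,d\mathrm{vol}\ge\int_{r_0}^{r_1}\sum_{D\in\mathcal D(r)}\Big(r_D\int_{\partial D}|\nabla u|^2\Big)\frac{dr}r.$$
Each circle $\partial D$ has length at most $2\pi(1+\eta)r_D$, and $|u|\ge1-2\eta$ on it. By the Cauchy–Schwarz inequality and Lemma 2.7, the sum is at least $4\pi(1-2\eta)^2/(1+\eta)$. Since $\log(r_1/r_0)=(1-4\eta)\ell/2$, we arrive at
$$\|\nabla u\|^2\ge\frac{(1-2\eta)^2(1-4\eta)}{1+\eta}\,\kappa\ell .$$
A sufficiently small $\eta$ gives the claim. $\square$

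**Remark 2 :** For the uniform distribution on the round unit sphere, $\kappa=1/2$.

### 2.3. The case of arbitrary drifts on the other spaces

We begin with two general lemmas about a sequence of drifts $b_n$.

**Lemma 2.10.** *Suppose that for every $w$ in a set with dense span in $\mathcal H$ there are $\psi_n\in\mathcal W$ with $\|\nabla\psi_n\|\to0$ and $b_n\cdot\nabla\psi_n\to w$ in $\mathcal H^{-1}$. Then $V(b_n)\to0$.*

*Proof.* Let $f_n\in\mathcal H$ be real with $\|f_n\|\le1$, and put $g_n=-L_{b_n}^{-1}f_n$. Then $g_n$ is bounded in $\mathcal H^1$, and $b_n\cdot\nabla g_n=-f_n-Lg_n$ is bounded in $\mathcal H^{-1}$. Hence
$$\langle g_n,w\rangle=-\langle b_n\cdot\nabla g_n,\psi_n\rangle+o(1)\to0.$$
By compactness $\|g_n\|\to0$, and therefore $\sigma_{b_n}^2(f_n)\to0$. $\square$

**Lemma 2.11.** *Suppose that $V(b_n)\to0$. Suppose also that there are $\mu_n\in\mathbb R$ and $u_n\in\mathcal H^1$ with $\|u_n\|\to1$ and $\|(L_{b_n}-i\mu_n)u_n\|_{-1}\le C$. Then $\rho(b_n)$ is bounded along a subsequence.*

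*Proof.* Let $R_n=(i\mu_n-L_{b_n})^{-1}$. We have $\|\nabla R_nf\|^2=\operatorname{Re}\langle f,R_nf\rangle$, and likewise for $R_n^*$. All these operators therefore map the unit ball of $\mathcal H$ into one compact set. It follows that a subsequence of $R_n$ converges in norm to an operator $R$, and $\operatorname{Re}\langle f,Rf\rangle\ge\lambda_1\|Rf\|^2$. Moreover $R\ne0$, because
$$\|u_n\|^2=\langle R_n^*u_n,(i\mu_n-L_{b_n})u_n\rangle\le C\|R_n\|^{1/2}\|u_n\|.$$

Fix $f\in\mathcal H$ and put $w_n=R_nf$. For the stationary diffusion with drift $b_n$,
$$\mathbb E|w_n(X_t)-e^{i\mu_nt}w_n(X_0)|^2=2\operatorname{Re}\langle w_n,w_n-e^{-i\mu_nt}T_t^{b_n}w_n\rangle\le2t\|w_n\|\|f\|.$$
So $g_n=|w_n|-\int|w_n|\,d\nu$ satisfies $\|T_t^{b_n}g_n-g_n\|\le C\sqrt t$. Averaging over $[0,t]$ gives
$$\|g_n\|\le C\sqrt t+2t^{-1}\|L_{b_n}^{-1}\|\,\|g_n\|.$$
By (1), we get $\|g_n\|\to0$. Thus every function in the range of $R$ has constant modulus.

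By polarization, $\bar ww'$ is constant for any $w,w'$ in this range, so $R$ has rank one. The operator $R+R^*$ is nonnegative and nonzero, so the trace of $R$ is a nonzero eigenvalue of $R$. Along the subsequence, $R_n$ then has eigenvalues bounded away from zero. This bounds $\rho(b_n)$. $\square$

From now on $M$ is not diffeomorphic to $S^2$. Our drifts will carry the mass upwards through the levels of a height function $h$, and return it along a route which costs almost no energy. We choose $h$ and a connected open set $M_+$ of full measure as follows.

1. If $M=\mathbb R^d$, let $h(x)=x_1$ and $M_+=M$.
2. If $M$ is closed and $d\ge3$, let $h$ be a self-indexing Morse function with one local minimum and one local maximum (see [11]). Its regular levels are connected: those above $d-1$ are spheres, and handles of index $1,\dots,d-2$ preserve connectedness. Let $\Gamma$ be a smooth arc joining the two extrema, and put $M_+=M\setminus\Gamma$.
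3. If $M$ is a surface of genus $g\ge1$, start from $(\mathbb R/\mathbb Z)^2$ and let $h$ be the second coordinate. Cut $g-1$ pairs of disjoint slits of equal length in $\{h=0\}$, and glue the upper side of each slit to the lower side of its partner. This produces a surface diffeomorphic to $M$, on which $h$ is a circle valued Morse function with all critical points at level zero. Let $M_+$ be the cylinder $\{h\ne0\}$, on which we regard $h$ as taking values in $(0,1)$.

Let $Q$ be the distribution function of $h$ under $\nu$. Then $\theta=Q(h)$ is uniformly distributed on $(0,1)$. The density $Q'$ is bounded in the first case, because $e^{-U}\in W^{1,1}(\mathbb R^d)$. By the Morse lemma, it is bounded in the second case and has at most logarithmic singularities at the endpoints in the third. Hence $\nabla\theta\in\mathcal L^2(M_+,\nu)$. In all cases $Q'$ is bounded above and away from zero on compact subintervals of the interior of the range of $h$.

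Let $\mathcal X$ be the space of smooth fields $X$ which satisfy $dh(X)=0$ and have compact support in $M_+\cap\{dh\ne0\}$. A function orthogonal to all $\operatorname{div}_\nu X$ is locally a function of $h$ on this open set. Almost every level of $h$ in it is connected, since $\Gamma$ meets almost every level in finitely many points. Therefore
$$\overline{\operatorname{span}}\{\operatorname{div}_\nu X:X\in\mathcal X\}=\{G(\theta):G\in L^2(0,1)\}^\perp.\tag{14}$$
For $X\in\mathcal X$ put $e=\nabla h/|\nabla h|^2$, and define a field $Y_X$ by $Y_X^i=e^U\nabla_j\big(e^{-U}(X^ie^j-e^iX^j)\big)$. Its support lies in that of $X$. By antisymmetry of the tensor,
$$\operatorname{div}_\nu Y_X=0,\qquad dh(Y_X)=-\operatorname{div}_\nu X.\tag{15}$$

**Lemma 2.12.** *Let $J\subset(0,1)$ be a compact interval, let $K\subset M_+$ be compact, and let $\varepsilon>0$. There are a smooth compactly supported drift $\beta$ and a smooth function $\chi:M\to[0,1]$, equal to one near $K$, such that $\|1-\chi\|+\|\nabla\chi\|\le\varepsilon$ and*
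$$\|\beta\cdot\nabla(\chi G(\theta))-G'(\theta)\|\le\varepsilon\sup|G'|$$
*for every smooth $G$ supported in $J$.*

*Proof.* On a connected open set, a smooth compactly supported function of mean zero is the $\nu$-divergence of a smooth field with compact support in that set. Choose smooth probability densities $f_0,f_1$ with respect to $\nu$, compactly supported in $M_+\cap\{\theta<\min J\}$ and $M_+\cap\{\theta>\max J\}$ respectively. Choose $\beta_+$ compactly supported in $M_+$ with $\operatorname{div}_\nu\beta_+=f_0-f_1$.

If $G$ is smooth and $G'$ is supported in $J$, integration by parts gives
$$\int G'(\theta)\,\beta_+\cdot\nabla\theta\,d\nu=G(1)-G(0)=\int G'(\theta)\,d\nu.$$
Thus $\mathbf 1_J(\theta)(1-\beta_+\cdot\nabla\theta)/Q'(h)$ is orthogonal to all functions of $\theta$. By (14) and (15), there is $X\in\mathcal X$ with
$$\big\|\mathbf 1_J(\theta)\big((\beta_++Y_X)\cdot\nabla\theta-1\big)\big\|\le\varepsilon.\tag{16}$$

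Next choose $\chi$, equal to one near $K$ and near the supports of $\beta_+$ and $X$, with $\|1-\chi\|+\|\nabla\chi\|\le\varepsilon$. In the first case we let $\chi$ vanish outside a large ball. In the second we let it vanish near $\Gamma$, which is possible because an arc has zero capacity when $d\ge3$. In the third we take $\chi=1$.

In each case $M\setminus\theta^{-1}(J)$ lies in a connected open set $O$ on which $\chi G(\theta)$ vanishes for all $G$ supported in $J$. To obtain $O$, we add the exterior of the ball in the first case, a neighbourhood of $\Gamma$ in the second, and nothing in the third. Choose $\beta_-$ compactly supported in $O$ with $\operatorname{div}_\nu\beta_-=f_1-f_0$. Then $\beta=\beta_++Y_X+\beta_-$ is a drift, and
$$\beta\cdot\nabla(\chi G(\theta))=G'(\theta)\,(\beta_++Y_X)\cdot\nabla\theta .$$
The claim follows from (16). $\square$

To reach the last main theorem we add fast shears along the levels of $h$. Their effect is detected with oscillating test functions, as in Tartar's method in homogenization.

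**Theorem 2.13.** *Let $d\ge2$. Let $M$ be $\mathbb R^d$, with (A1)–(A3), or a closed connected oriented manifold not diffeomorphic to $S^2$. Then there are smooth compactly supported drifts $b_n$ with*
$$V(b_n)\to0\qquad\text{and}\qquad\sup_n\rho(b_n)<\infty.$$

*Proof.* By (14), we can choose $X_j\in\mathcal X$ and $G_j\in\mathcal C_c^\infty(0,1)$ such that the functions $\operatorname{div}_\nu X_j$ and $G_j'(\theta)$, $j\ge1$, together span a dense subspace of $\mathcal H$. Choose also $E_n\in\mathcal C_c^\infty(0,1)$, with uniformly bounded derivatives, at distance at most $1/n$ from $s\mapsto e^{2\pi is}-1$ in $H^1(0,1)$.

Fix $n$. Apply Lemma 2.12 with $\varepsilon=1/n$, with $J$ containing the supports of $E_n,G_1,\dots,G_n$, and with $K$ containing those of $X_1,\dots,X_n$. This gives $\beta_n$ and $\chi_n$. For $N\in2\pi\mathbb N$ put
$$B_N=\beta_n+\sum_{j=1}^n\big(jN\cos(jNh)\,X_j+\sin(jNh)\,Y_{X_j}\big),\qquad\psi_{k,N}=\frac{2\cos(kNh)}{kN}.$$
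By (15), $B_N$ is a drift. Also $\|\nabla\psi_{k,N}\|\le2\sup|\nabla h|$. For $k\le n$ and for smooth $G$ supported in $J$, we compute
$$B_N\cdot\nabla\psi_{k,N}=-2\sin(kNh)\,dh(\beta_n)+2\sum_{j=1}^n\sin(kNh)\sin(jNh)\operatorname{div}_\nu X_j,$$
$$(B_N-\beta_n)\cdot\nabla(\chi_nG(\theta))=\sum_{j=1}^n\sin(jNh)\,Y_{X_j}\cdot\nabla G(\theta).$$
By the Riemann–Lebesgue lemma, as $N\to\infty$ these functions converge weakly in $\mathcal H$ to $\operatorname{div}_\nu X_k$ and to zero respectively. The convergence is therefore strong in $\mathcal H^{-1}$. Choose $N=N(n)$ so that the errors in $\mathcal H^{-1}$ are at most $1/n$ for all $k\le n$ and all $G\in\{E_n,G_1,\dots,G_n\}$. Set $b_n=nB_{N(n)}$.

For fixed $k$, the gradients of $\psi_{k,N(n)}/n$ and of $\chi_nG_k(\theta)/n$ tend to zero in $\mathcal L^2$. The images of these functions under $b_n\cdot\nabla$ tend in $\mathcal H^{-1}$ to $\operatorname{div}_\nu X_k$ and to $G_k'(\theta)$. Lemma 2.10 gives $V(b_n)\to0$.

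Let $u_n$ be $\chi_nE_n(\theta)$ minus its mean. By construction,
$$\|\nabla u_n\|\le C,\qquad\|u_n-e^{2\pi i\theta}\|\le\frac Cn,\qquad\|B_{N(n)}\cdot\nabla u_n-2\pi ie^{2\pi i\theta}\|_{-1}\le\frac Cn.$$
Hence $\|u_n\|\to1$ and $\|(L_{b_n}-2\pi in)u_n\|_{-1}\le C$. By Lemma 2.11, a subsequence of $b_n$ has bounded spectral gap. $\square$

**Remark 3 :** The drifts $b_n$ are not multiples of one field, so there is no conflict with Theorem 2.4. That theorem gives no rate. Theorem 2.13 shows that, away from $S^2$, no lower bound for $\rho(b)$ which diverges as $V(b)\to0$ can depend on the drift through $V(b)$ alone.
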